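# The K-User Gaussian Interference Channel: Strong Interference at a Single Receiver

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani's strong interference regime requires each of the $K$ receivers to be able to decode all messages, although one such receiver already yields a bound on the sum rate. This paper asks: "*Is that bound tight when the other receivers cannot decode everything?*" For the real Gaussian channel with $K\ge3$, it is tight for almost all values of the remaining gains, as soon as every power exceeds a finite threshold that depends on the gains. For bounded power ratios, we also determine exactly the part of the capacity region in which all rates exceed a constant. If Farsani's proportionality relations hold at exactly one receiver but its links may be weak, we determine the sum capacity up to an error inversely proportional to the smallest power.**

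***Index Terms:*** **multi-user interference channels, strong interference, sum capacity, interference alignment.**

## I. INTRODUCTION

The capacity of an interference channel with more than two users is known only in special cases. For two users, Sato [2] and Han and Kobayashi [3] found the Gaussian regime in which both receivers should decode both messages. Costa and El Gamal [4] treated discrete channels, and Farsani [1], [5] extended the regime to $K$ users. Farsani's argument takes the receivers one at a time: a chain of comparisons shows that a given receiver can decode everything. For Gaussian channels, imposing his cyclic chains at all receivers leaves only $K$ of the $K(K-1)$ cross gains free [1, (50)].

A single chain already bounds the sum rate by the multiple-access capacity of one receiver [1, (31)–(32)]. We ask whether this bound is attained when the other chains are dropped. Joint decoding cannot attain it if another receiver has a smaller multiple-access capacity. We show that, at large finite powers, interference alignment can remove this obstacle at no cost in rate.

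Consider the real channel

$$Y_k=L_k(X)+Z_k,\qquad L_k(x)=\sum_{j=1}^K a_{kj}x_j,\qquad a_{kk}=1, \tag{1}$$

with gain matrix $A=(a_{kj})$ and $K\ge2$. The noises are standard Gaussian unless other variances are specified. Codewords satisfy $\|x_j\|^2\le nP_j$, error probabilities are averages over messages, and logarithms are to base 2. Put

$$S_k=\sum_j a_{kj}^2P_j,\qquad C_k=\tfrac12\log(1+S_k).$$

***Definition 1)*** *Receiver $k$ is a **leader** if all $a_{kj}$ are nonzero and the users other than $k$ can be ordered so that*

$$a_{ki}a_{ij}=a_{kj}\quad\text{whenever $i$ precedes $j$}. \tag{2}$$

*A leader is **strong** if $|a_{kj}|\ge1$ for all $j$. The set of leaders is denoted by $\Lambda$.*

Relations (2) are the proportionalities in one of Farsani's chains. A receiver that meets the Gaussian form of his conditions is a strong leader. Our results are as follows.

1. If there is a leader and all leaders are strong, the sum capacity is exactly $\min_{k\in\Lambda}C_k$ once all powers exceed a threshold depending on $A$. For bounded power ratios, the sum-rate constraint is the only constraint on rate vectors whose components all exceed a constant (Theorems 1 and 2).
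2. If $k$ is the only leader, strong or not, the sum capacity is $\frac12\log(S_k/\min_j a_{kj}^2)+O(1/\min_jP_j)$ (Theorem 3).
3. The threshold cannot be uniform in $A$. Take a channel in Farsani's cyclic regime with $K\ge3$, equal powers and unequal $C_k$. An explicit perturbation of size $\varepsilon$ raises the high-power sum capacity from $\min_kC_k$ to $\max_kC_k$, and the threshold has exact order $\varepsilon^{-2}$ (Theorem 4).

The channels with a leader include families with $(K-1)(K+2)/2$ free gains. For $K\ge 3$, almost every member of these families has only one leader.

The closest earlier results are the following. Cadambe and Jafar [6] showed that one relation of the form (2) limits a fully connected three-user channel to one degree of freedom. Jose and Vishwanath [7] found the sum capacity for gain matrices of rank one. Tuninetti [8] treated matrices with a structured upper triangular part, provided that the remaining gains permit successive decoding. Chaluvadi, Madhuri and Bhashyam [9] gave conditions under which Gaussian codebooks are optimal when each interferer is either decoded or treated as noise. Lattice alignment gives the exact capacity of symmetric channels with very strong interference [10], and the approximate sum capacity of symmetric channels outside an outage set [11]. Our first result places no size or arithmetic restriction on the gains that do not enter the leader's conditions.

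Our converse is the argument of [1] with the noise reduction of [6]. The contribution is the matching code. It uses several known ideas: counting received combinations instead of message tuples [12], measuring alignment by entropies of linear forms [13], [14], protecting sums by a common parity-check matrix [15], and using Poisson processes as codebooks [16].

We write $[K]=\{1,\dots,K\}$, $R(T)=\sum_{j\in T}R_j$ and $P_T=\max_{j\in T}P_j$. The extreme powers are $P_{\min}$ and $P_{\max}$. The numbers $0<\alpha\le1\le\beta$ are bounds such that $\alpha\le|a_{kj}|\le\beta$ for every nonzero gain. The binary entropy function is $h_2$.

Section II contains the technical lemmas. Section III studies the noiseless channel, which supplies the alignment. Section IV treats three users, and Section V treats $K$ users.

## II. TECHNICAL LEMMAS

We begin with the converse.

***Lemma 1)*** *Let $k$ be a leader, and let every noise have variance $N$. For independent inputs of length $n$ that satisfy the power constraints,*

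$$\sum_i I(X_i;Y_i)\le\frac n2\log\Big(1+\frac{S_k}{N\min_ja_{kj}^2}\Big). \tag{3}$$

*In particular, for $N=1$ the sum capacity satisfies $C_{\rm sum}\le\frac12\log(1+S_k/\min_ja_{kj}^2)$.*

*Proof of Lemma 1)* Relabel so that $k=1$ and the order in (2) is $2,\dots,K$. Put $F_i=\sum_{j\ge i}a_{1j}X_j$ and $F_{K+1}=0$. Let $\tilde Z$ be independent white Gaussian noise of variance $N\min_ja_{1j}^2$. Since $a_{1i}a_{ij}=a_{1j}$ for $j\ge i$,

$$
\begin{aligned}
I(X_i;Y_i)&\le I(X_i;Y_i\mid X_1,\dots,X_{i-1})=I(X_i;F_i+a_{1i}Z_i)\\
&\le I(X_i;F_i+\tilde Z)=h(F_i+\tilde Z)-h(F_{i+1}+\tilde Z).
\end{aligned}
$$

The sum over $i$ telescopes to $h(F_1+\tilde Z)-h(\tilde Z)$. The Gaussian maximum entropy bound gives (3), and Fano's inequality gives the last assertion. ■

Our code has two layers. The inner layer has bounded rate and power. Its purpose is to make the signal at each non-leader take few values.

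***Definition 2)*** *A **test input** is a tuple $W=(W_1,\dots,W_K)$ of independent, finitely valued random vectors in a common space $\mathbb R^d$. Its **saving** at receiver $k$ is*

$$\Delta_k(W)=\sum_jI\big(W_j;L_j(W)\big)-H\big(L_k(W)\big). \tag{4}$$

*For an integer $D\ge2$ and $0<\delta\le1$, the test input has **type** $(D,\delta)$ if:*

- *$d\le D$;*
- *each $W_j$ takes at most $D$ values, all of norm at most $D$;*
- *for each $i$, distinct values of $L_i(W)$ are at distance at least $\delta$.*

Every test input has some type. Concatenating independent copies adds their savings and preserves $\delta$.

***Lemma 2)*** *Let $M>0$. Suppose that for each non-leader $k$ there is a test input $W^{(k)}$ of type $(D,\delta)$ with $\Delta_k(W^{(k)})\ge M+1$. Put $\rho=K^2\log D$ and $Q=c/\delta^2$, for a suitable constant $c=c(K,D)$.*

*Then, for all large $n$, there are nonempty lists $\mathcal U_j$ of vectors in $\mathbb R^n$ of norm at most $\sqrt{nQ}$, with $\prod_j|\mathcal U_j|\le2^{n\rho}$. Writing $\mathcal U=\prod_j\mathcal U_j$, there are also sets $\mathcal V_k\subseteq L_k(\mathcal U)$ and maps $f_k$ such that:*

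*(i) Distinct points of $L_k(\mathcal U)$ are at distance at least $3\sqrt n$, for every $k$.*

*(ii) Let $U$ be uniform on $\mathcal U$. With probability tending to one, for every $k$, we have $L_k(U)\in\mathcal V_k$ and $f_k(L_k(U))$ is the list entry chosen by user $k$.*

*(iii) For every non-leader $k$, $|\mathcal V_k|\le2^{-nM}\prod_j|\mathcal U_j|$.*

*Proof of Lemma 2)* If all receivers are leaders, take $\mathcal U_j=\{0\}$. Otherwise fix $\eta=1/(K+1+4KD^K)$ and proceed in three steps.

*Step 1: scalar inputs.* Stack the test inputs as separate blocks of one vector. Each user then has at most $D^K$ letters, of norm at most $KD$, in dimension at most $KD$. The set of differences between two output letters of the same receiver has at most $KD^{2K^2}$ elements.

Let $\theta$ be a uniformly random unit vector. For some $c_0=c_0(K,D)>0$, a union bound shows that, with positive probability, $|\langle\theta,v\rangle|\ge c_0\|v\|$ for all these differences $v$. Fix such a $\theta$, and transmit $\langle\theta,w\rangle$ in place of each letter $w$. The noiseless scalar output of a receiver determines its vector output, and distinct scalar outputs differ by at least $c_0\delta$.

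*Step 2: a code for the noiseless channel.* For user $j$ and block $k$, draw $\lceil2^{n\rho_{jk}}\rceil$ words with i.i.d. letters distributed as $W_j^{(k)}$, where

$$\rho_{jk}=\max\big\{0,\ I\big(W_j^{(k)};L_j(W^{(k)})\big)-\eta\big\}.$$

Averaged over the codebooks, the words sent by the other users are i.i.d. By the channel coding theorem, receiver $j$ recovers its index in every block with probability tending to one. By the same averaging, block $k$ of the output of receiver $k$ lies, with probability tending to one, in a fixed typical set of at most $2^{n(H(L_k(W^{(k)}))+\eta)}$ sequences. Fix codebooks for which the probability that any of these events fails is at most $\epsilon_n$, where $0<\epsilon_n\to0$.

Let $\mathcal U_j^0$ list the scalar sequences obtained by choosing one word in each block. Then $\prod_j|\mathcal U_j^0|\le D^{nK^2}$. For a leader, let $\mathcal V_k^0$ contain all possible outputs. For a non-leader, let it contain those whose block $k$ is typical. Count that block by the typical set and the other blocks by their message tuples. For a non-leader this gives

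$$|\mathcal V_k^0|\le2^{-n(M+1-(K+1)\eta)}\prod_j|\mathcal U_j^0|. \tag{5}$$

*Step 3: separation.* Let $\mathcal E$ be the set of scalar output differences. Choose $\gamma\in(0,\frac12)$ with

$$h_2(\gamma)+\gamma\log\big(KD^{2K^2}\big)<\eta.$$

Let $\Phi$ be an $\ell\times n$ matrix with independent entries uniform on $\{1,\dots,n\}$, where $\ell=\lceil\eta n/\log n\rceil$. A fixed nonzero real vector lies in its kernel with probability at most $n^{-\ell}\le2^{-\eta n}$. By a union bound, we can fix $\Phi$ so that every nonzero vector of $\mathcal E^n$ in its kernel has more than $\gamma n$ nonzero entries.

For $u\in\mathcal U_j^0$, each entry of $\Phi u$ is a combination of at most $D^K$ fixed letters with integer coefficients in $[0,n^2]$. So $\Phi u$ takes at most

$$(n^2+1)^{D^K\ell}\le2^{3D^K\eta n}$$

values for large $n$. Partition $\mathcal U_j^0$ according to the value of $\Phi u$. With probability tending to one, the class of a uniformly chosen entry has size at least $2^{-4D^K\eta n}|\mathcal U_j^0|$. Given their classes, the entries of the users are independent and uniform. By Markov's inequality, there is therefore a tuple of classes, all this large, on which the failure probability of Step 2 is at most $\sqrt{\epsilon_n}$.

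Take these classes as the lists $\mathcal U_j$, and put $\mathcal V_k=\mathcal V_k^0\cap L_k(\mathcal U)$. Then (ii) holds, and (iii) follows from (5) and the choice of $\eta$.

The vector $\Phi L_k(u)$ is constant on $\mathcal U$. Hence two distinct outputs differ in more than $\gamma n$ places, and their distance is at least $c_0\delta\sqrt{\gamma n}$. Multiplying all vectors by $3/(c_0\delta\sqrt\gamma)$ gives (i), with $Q=9K^2D^2/(c_0^2\gamma\delta^2)$. ■

The next lemma adds the outer layer. The leaders lose no rate by the presence of the inner code.

***Lemma 3)*** *Suppose that codes as in Lemma 2 exist with parameters $M,\rho,Q$. Let the noise variances be $N_k\in(0,1]$, and let $P_{\min}\ge Q$. Suppose that*

$$
\begin{aligned}
R_j&>\rho&&\text{for all }j,&&\text{(6a)}\\
R(T)&<\tfrac12\log(\alpha^2P_T)-\rho-K&&\text{for }\emptyset\ne T\subsetneq[K],&&\text{(6b)}\\
R([K])&<\tfrac12\log(\alpha^2P_{\max})+M-K,&&&&\text{(6c)}\\
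R([K])&<\tfrac12\log(1+S_k/N_k)&&\text{for }k\in\Lambda.&&\text{(6d)}
\end{aligned}
$$

*Then $R$ is achievable by codes with which every receiver $k$ also recovers $L_k(X)$.*

*Proof of Lemma 3)*

*Codebooks.* Let $\mathcal B_j$ and $\mathcal B_j'$ be the centered balls in $\mathbb R^n$ of radii $\sqrt{nP_j}$ and $2\sqrt{nP_j}$. Then $\mathcal B_j-u\subseteq\mathcal B_j'$ for every $u\in\mathcal U_j$. Let the $\mathcal G_j$ be independent Poisson processes on $\mathcal B_j'$, with constant intensities $\mu_j$ defined by

$$\mu_j\,|\mathcal U_j|\operatorname{vol}(\mathcal B_j)=2^{nR_j}. \tag{7}$$

A message of user $j$ is a pair $(g,u)\in\mathcal G_j\times\mathcal U_j$ with $g+u\in\mathcal B_j$. Its codeword is $g+u$.

The number of messages has mean $2^{nR_j}$. Each point $g$ contributes at most $|\mathcal U_j|\le2^{n\rho}$ messages, so the variance is at most $2^{n(\rho+R_j)}$. By (6a) and Chebyshev's inequality, with probability tending to one every user has at least $2^{nR_j}/2$ messages.

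*Decoding.* Fix a small $\epsilon\in(0,1)$. Receiver $k$ calls a message tuple $(g',u')$ *admissible* if

$$L_k(u')\in\mathcal V_k,\qquad\|Y_k-L_k(g'+u')\|^2\le nN_k(1+\epsilon).$$

It picks any admissible tuple. It outputs the message $(g_k',f_k(L_k(u')))$ and the vector $L_k(g'+u')$.

*Averaging.* We use the Mecke formula [17, Theorem 4.1]. For a Poisson process $\mathcal G$ of constant intensity $\mu$ on a bounded set, and any measurable $\varphi\ge0$, it states that

$$\mathbb E\sum_{g\in\mathcal G}\varphi(g,\mathcal G)=\mu\int\mathbb E\,\varphi(g,\mathcal G\cup\{g\})\,dg.$$

Let $F$ be the sum, over all message tuples, of the probability that some receiver errs. Applying the formula to each user and using (7) gives

$$\mathbb EF=2^{nR([K])}p_n.$$

Here $p_n$ is the error probability in the following experiment. Each $U_j$ is uniform on $\mathcal U_j$, each $X_j$ is uniform on $\mathcal B_j$, and these are independent of one another and of the Poisson processes. The point $G_j=X_j-U_j$ is added to $\mathcal G_j$, and the message $(G_j,U_j)$ is sent.

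With probability at least $\frac12$ we have $F\le2\,\mathbb EF$. So for large $n$ some realization has at least $2^{nR_j}/2$ messages for each user and average error at most $2^{K+1}p_n$. It remains to show that $p_n\to0$.

*Error events.* With probability tending to one, the event in Lemma 2(ii) occurs and the true tuple is admissible. For a tuple $(g',u')$, define its *error set* at receiver $k$ by

$$T=\{j:\ a_{kj}\ne0,\ g_j'\ne G_j\}.$$

If an admissible tuple has $T=\emptyset$, then $\|L_k(u')-L_k(U)\|\le2\sqrt{2n}$. Lemma 2(i) gives $L_k(u')=L_k(U)$, so both outputs of the decoder are correct.

Now fix a possible error set $T\ne\emptyset$. An admissible tuple with this error set provides a vector $v\in\mathcal V_k$ and original Poisson points $g_j'$, $j\in T$, such that

$$\Big\|Y_k-v-\sum_{j\notin T}a_{kj}G_j-\sum_{j\in T}a_{kj}g_j'\Big\|\le\sqrt{2n}.$$

These points are independent of $(Y_k,G)$, and user $j$ has on average $2^{n(R_j+1)}/|\mathcal U_j|$ of them. Fix all the points except that of a user with power $P_T$. This last point must lie in a ball of radius at most $\sqrt{2n}/\alpha$, which occupies a fraction at most $(\alpha^2P_T)^{-n/2}$ of its domain. The probability of such an error is therefore at most

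$$\frac{|\mathcal V_k|}{\prod_{j\in T}|\mathcal U_j|}\;2^{\,n\left(R(T)+K-\frac12\log(\alpha^2P_T)\right)}. \tag{8}$$

If $T\ne[K]$, this tends to zero by (6b), since $|\mathcal V_k|\le2^{n\rho}$. If $T=[K]$ and $k$ is not a leader, it tends to zero by Lemma 2(iii) and (6c).

Finally, let $T=[K]$ and $k\in\Lambda$. Given $Y_k=y$, the expected number of admissible tuples with this error set is at most

$$2^{nR([K])}\Pr\big\{\|y-L_k(X')\|^2\le nN_k(1+\epsilon)\big\}, \tag{9}$$

where the $X_j'$ are independent and uniform on $\mathcal B_j$. Let $\phi_s$ be the density of $\mathcal N(0,sI_n)$. The density of $X_j'$ is at most $\kappa_n\phi_{P_j}$, where $\kappa_n=\Gamma(\frac n2+1)(2e/n)^{n/2}=O(\sqrt n)$. Also,

$$\mathbf 1\{\|z\|^2\le nN_k(1+\epsilon)\}\le(2\pi N_k)^{n/2}e^{n(1+\epsilon)/2}\phi_{N_k}(z).$$

Convolving the Gaussian densities bounds the probability in (9) by

$$\kappa_n^K\,(1+S_k/N_k)^{-n/2}\exp\Big(\frac{n(1+\epsilon)}2-\frac{\|y\|^2}{2(S_k+N_k)}\Big).$$

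The transmitted vectors are independent and uniform on balls, so $\|Y_k\|^2/n\to S_k+N_k$ in probability. Outside an event of vanishing probability, the exponential factor is thus at most $e^{n\epsilon}$. By (6d), the quantity (9) then tends to zero if $\epsilon$ is small enough. ■

***Remark 1)*** Whatever the inner code is, the transmitted vector in the averaged experiment is exactly uniform on the power ball. This is why (6d) is the full Gaussian multiple-access bound. The inner code costs rate only in the constraints on proper subsets, and those have room to spare at high power.

## III. A RELATED SCENARIO: THE NOISELESS CHANNEL

To apply Lemma 2, we need test inputs with positive saving. This is a question about the channel without noise: can the users convey more information in total than the output of receiver $k$ contains? For a leader they cannot, by the telescoping argument of Lemma 1 with discrete entropies. For any other receiver they can.

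***Lemma 4)*** *If $k$ is not a leader, some test input $W$ has $\Delta_k(W)>0$.*

*Proof of Lemma 4)* If $a_{kj}=0$ for some $j$, let $W_j$ be a fair bit and let the other inputs be zero. Then $\Delta_k=1$.

Otherwise, form a directed graph on $[K]\setminus\{k\}$ with an arc $i\to j$ whenever $a_{ki}a_{ij}\ne a_{kj}$. An acyclic graph would admit an ordering as in (2), so there is a cycle. Take a shortest one, $j_1\to\dots\to j_m\to j_1$, where $m\ge2$. It has no chords. With indices modulo $m$, the numbers

$$c_{st}=\frac{a_{kj_s}a_{j_sj_t}}{a_{kj_t}}$$

therefore equal 1, except that $c_{s,s+1}=\lambda_s\ne1$.

Let $e_1,\dots,e_{m-1}$ be a basis of $\mathbb R^{m-1}$, and let $e_m=-\sum_{t<m}e_t$. Then $\sum_tx_te_t=0$ if and only if all the $x_t$ are equal. Let $B_1,\dots,B_m$ be independent bits with odds $o_t=\Pr\{B_t=1\}/\Pr\{B_t=0\}$ given by

$$o_1=\dots=o_{m-1}=\tau,\qquad o_m=\tau^{1-m},$$

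where $\tau>1$ is large. The product of the odds is 1, so the all-zero and all-one patterns have the same probability $q>0$. Put $W_{j_t}=B_te_t/a_{kj_t}$, and set the other inputs to zero. Then

$$L_k(W)=\sum_tB_te_t,\qquad a_{kj_s}L_{j_s}(W)=\sum_tc_{st}B_te_t.$$

Receiver $k$ confuses only the all-zero and all-one patterns. Hence

$$H(L_k(W))=\sum_tH(B_t)-2q. \tag{10}$$

Receiver $j_s$ confuses patterns $b$ and $b'$ exactly when $c_{st}(b_t-b_t')$ does not depend on $t$. If $b_s\ne b_s'$, the common value is $\pm1$. This forces $\lambda_s=-1$, and it forces the two patterns to be the indicator of position $s+1$ and its complement. In that case these two patterns form the only ambiguous pair. Their probabilities are $qo$ and $q/o$, where $o=\max\{o_{s+1},1/o_{s+1}\}\ge\tau$.

Using $h_2(x)\le x\log(e/x)$, we obtain in all cases

$$H\big(B_s\mid L_{j_s}(W)\big)\le q\Big(o+\frac1o\Big)h_2\Big(\frac1{1+o^2}\Big)\le\frac qo\log\big(e(1+o^2)\big).$$

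For large $\tau$ this is at most $q/m$. Together with (10), it gives $\Delta_k(W)\ge2q-q>0$. ■

***Remark 2)*** Fair bits suffice unless some $\lambda_s=-1$. In that case the bias exploits the fact that a sum and a difference of independent variables can have different entropies, as studied in [18].

We now return to the noisy channel and combine Lemmas 2–4.

***Lemma 5)*** *Suppose that $\Lambda\ne\emptyset$, and put $b=\frac12\log\big((K+1)\beta^4/\alpha^2\big)$. There are constants $r$ and $P_0\ge1$, depending only on $A$, with the following property. Let $P_{\min}\ge P_0$. Let the noise variances satisfy $0<N_k\le1$ for all $k$, and $N_k\ge\alpha^2/\beta^2$ for $k\in\Lambda$. Put*

$$C^*=\min_{k\in\Lambda}\tfrac12\log(1+S_k/N_k).$$

*Then $|C^*-\frac12\log P_{\max}|\le b$, and:*

*(i) A vector $R$ is achievable if $R_j\ge r$ for all $j$, $R(T)\le\frac12\log P_T-r$ for all $\emptyset\ne T\subsetneq[K]$, and $R([K])<C^*$.*

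*(ii) Every sum rate below $C^*$ is achievable.*

*In both cases each receiver $k$ also recovers $L_k(X)$.*

*Moreover, suppose that every non-leader has a test input of type $(D,\delta)$ with saving at least $2b+K+1$ at that receiver. Then one may take $P_0=c'/\delta^2$, where $c'$ depends only on $K,\alpha,\beta,D$.*

*Proof of Lemma 5)* Put $M=2b+K$. Concatenating copies of the test inputs in Lemma 4 gives savings of at least $M+1$. Let $\rho$ and $Q$ be supplied by Lemma 2, and set

$$r=\rho+K+b+1,\qquad P_0=\max\big\{Q,\ 2^{2K(r+b)+2}\big\}.$$

The final assertion follows from these formulas.

For a leader we have

$$\alpha^2P_{\max}\le1+S_k/N_k\le(K+1)\beta^4P_{\max}/\alpha^2.$$

Since $b\ge-\log\alpha$, this gives $|C^*-\frac12\log P_{\max}|\le b$. The hypotheses of (i) now imply (6a)–(6d), so (i) follows from Lemma 3.

For (ii), it suffices to consider a sum rate in $[C^*-1,C^*)$. Give rate $r+b$ to every user except one of largest power, and give that user the remainder. By the choice of $P_0$, the remainder is at least $r$. A proper subset containing that user has total rate at most

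$$C^*-(r+b)\le\tfrac12\log P_{\max}-r.$$

Any other proper subset has total rate at most

$$(K-1)(r+b)\le\tfrac12\log P_{\min}-r.$$

Thus (i) applies. ■

## IV. THE THREE-USER CHANNEL

By [1, Lemma 2], Farsani's conditions [1, (31)] for the first receiver hold when

$$a_{12}=a_{13}a_{32},\qquad|a_{13}|\ge1,\qquad|a_{32}|\ge1. \tag{11}$$

These conditions do not involve $a_{21}$, $a_{23}$ or $a_{31}$. The full regime [1, (44)] fixes $a_{23}$ and $a_{31}$ by two further equations. We can now let all three gains vary.

***Theorem 1)*** *Let $K=3$. Suppose that (11) holds and that*

$$a_{23}\ne a_{21}a_{13},\qquad a_{21}\ne a_{23}a_{31},\qquad a_{32}\ne a_{31}a_{12},\qquad a_{31}\ne a_{32}a_{21}. \tag{12}$$

*Then there is a finite $P_0(A)$ such that, whenever $P_{\min}\ge P_0(A)$,*

$$C_{\rm sum}=\tfrac12\log\big(1+P_1+a_{12}^2P_2+a_{13}^2P_3\big).$$

*Proof of Theorem 1)* By (11), receiver 1 is a strong leader, with user 3 preceding user 2. The first two conditions in (12) exclude both orderings for receiver 2, and the last two do so for receiver 3. Hence $\Lambda=\{1\}$. Lemma 1 gives the converse, and Lemma 5(ii) gives achievability. ■

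For example, take equal powers $P$ and

$$A=\begin{bmatrix}1&4&2\\2&1&2\\2&2&1\end{bmatrix}.$$

All cross links are strong. Decoding all messages at all receivers gives a sum rate of at most $\frac12\log(1+9P)$. By Theorem 1, the sum capacity is exactly $\frac12\log(1+21P)$ for all large $P$.

The mechanism is easy to see here. Let users 1 and 2 send fair bits $B_1$ and $B_2$ in the inner layer. Receivers 1 and 2 see $B_1+4B_2$ and $2B_1+B_2$, from which both bits can be read. Receiver 3 sees $2(B_1+B_2)$, which has only $1.5$ bits of entropy. So two bits are delivered while receiver 3 has to resolve one and a half. A similar test input serves receiver 2. A fixed number of copies makes up the deficit of these two receivers at all large powers.

## V. THE K-USER CHANNEL

### A. Exact capacity with strong leaders

***Theorem 2)*** *Suppose that $\Lambda\ne\emptyset$ and that every leader is strong.*

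*(i) There is a finite $P_0(A)$ such that, whenever $P_{\min}\ge P_0(A)$,*

$$C_{\rm sum}=\min_{k\in\Lambda}\ \tfrac12\log\Big(1+\sum_ja_{kj}^2P_j\Big). \tag{13}$$

*(ii) For every $\sigma\ge1$ there is a constant $r_0(A,\sigma)$ such that the following holds for all powers with $P_{\max}\le\sigma P_{\min}$. A vector with all $R_j\ge r_0$ belongs to the capacity region if and only if $R([K])\le\min_{k\in\Lambda}C_k$.*

*(iii) Suppose in addition that $|a_{kj}|\ge1$ for all $k,j$. After enlarging $r_0$, and for the same powers, consider a nonzero vector each of whose components is zero or at least $r_0$. Let $T$ be its support. The vector belongs to the capacity region if and only if*

$$R(T)\le\min_{k\in\Lambda(T)}\tfrac12\log\Big(1+\sum_{j\in T}a_{kj}^2P_j\Big),$$

*where $\Lambda(T)$, the set of leaders of the subchannel on $T$, is nonempty.*

*Proof of Theorem 2)* A strong leader has $\min_ja_{kj}^2=1$. Lemma 1 therefore gives the converses in (i) and (ii). Lemma 5(ii), with unit noise variances, completes (i).

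For (ii), write $C^*=\min_{k\in\Lambda}C_k$. Suppose that all $R_j\ge r_0$ and $R([K])\le C^*$. Then

$$Kr_0\le\tfrac12\log(1+K\beta^2\sigma P_{\min}),$$

which forces $P_{\min}\ge P_0$ if $r_0$ is large enough. Require also that $r_0\ge r+b+\frac12\log\sigma$. For every nonempty proper subset $T$,

$$R(T)\le C^*-r_0\le\tfrac12\log P_T+\tfrac12\log\sigma+b-r_0\le\tfrac12\log P_T-r.$$

Lemma 5(i) applies after an arbitrarily small reduction of the rates. The capacity region is closed, so (ii) follows.

For (iii), list a leader $k$ first, followed by the other users in the order of (2). Let $i$ be the first member of $T$ in this list. Then $a_{ij}=a_{kj}/a_{ki}$ for $j\in T$, so (2) shows that $i$ leads the subchannel on $T$. All leaders of this subchannel are strong. Users outside $T$ can remain silent in the direct part, and their codewords can be revealed to the receivers in the converse. Apply (ii) to each subchannel with at least two users, and take the largest of the resulting constants. For one user the assertion is the point-to-point capacity formula. ■

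***Remark 3)*** Consider the matrices for which receiver 1 is a leader with the order $2,\dots,K$. The free parameters are the nonzero gains $a_{12},\dots,a_{1K}$ and all entries below the diagonal, which makes $(K-1)(K+2)/2$ in total.

Let $K\ge3$ and $k\ne1$, and pick $j\notin\{1,k\}$. Receiver $k$ can be a leader only if $a_{k1}a_{1j}=a_{kj}$ or $a_{kj}a_{j1}=a_{k1}$. Each of these equations determines the free parameter $a_{k1}$ from the others. So $\Lambda=\{1\}$ for almost all parameter values. For these values, if $|a_{1j}|\ge1$ for all $j$, then (13) reads $C_{\rm sum}=C_1$.

***Remark 4)*** The advantage over joint decoding can grow linearly with $K$. Take $K\ge3$, equal powers $P$, and

$$a_{kj}=2^{j-k}\ \ (j\ge k),\qquad a_{kj}=2\ \ (j<k).$$

Receiver 1 is a strong leader. For receiver 2, neither order of users 1 and 3 satisfies (2). For a receiver $k\ge3$, neither order of users 1 and 2 does. Hence, for large $P$,

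$$C_{\rm sum}=\tfrac12\log\big(1+\tfrac{4^K-1}3P\big).$$

Joint decoding at receiver $K$ allows at most $\frac12\log(1+(4K-3)P)$.

### B. Leaders with weak links

***Theorem 3)*** *Suppose that $\Lambda\ne\emptyset$. There is a constant $c(A)$ such that, for all sufficiently large $P_{\min}$,*

$$\max_m\min_{k\in\Lambda}\tfrac12\log\frac{S_k}{a_{km}^2}-\frac{c(A)}{P_{\min}}\ \le\ C_{\rm sum}\ \le\ \min_{k\in\Lambda}\max_m\tfrac12\log\frac{S_k}{a_{km}^2}+\frac{c(A)}{P_{\min}}.$$

*In particular, if $k$ is the only leader, then*

$$C_{\rm sum}=\tfrac12\log\frac{\sum_ja_{kj}^2P_j}{\min_ja_{kj}^2}+O\Big(\frac1{P_{\min}}\Big). \tag{14}$$

*Proof of Theorem 3)* The upper bound follows from Lemma 1, since $S_k\ge P_{\min}$.

For the lower bound, fix $m$ and assume that $P_{\min}>4P_0$. User $m$ spends power

$$V=\frac{P_{\min}}{4\beta^2P_0}$$

on a private message, as in [3], using an i.i.d. Gaussian codebook. Averaged over that codebook, the private word is additional white Gaussian noise.

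Divide all signals by $\sqrt{1+\beta^2V}$. The remaining powers are at least $P_{\min}/(2+2\beta^2V)\ge P_0$. The noise variances become

$$N_k=\frac{1+a_{km}^2V}{1+\beta^2V}\le1,$$

and they are at least $\alpha^2/\beta^2$ for leaders. Lemma 5(ii) therefore achieves, for the non-private messages, every sum rate below

$$\min_{k\in\Lambda}\tfrac12\log\frac{1+S_k}{1+a_{km}^2V}.$$

Receiver $m$ also recovers the sum of the non-private signals that reach it. It subtracts this sum and decodes the private message at any rate below $\frac12\log(1+V)$. To meet the power constraint on each codeword, run the construction with slightly smaller powers and replace offending codewords by zero. This has vanishing effect on the error probability, and the rates are continuous in the powers. Thus

$$C_{\rm sum}\ge\min_{k\in\Lambda}\tfrac12\log\frac{(1+S_k)(1+V)}{1+a_{km}^2V}\ge\min_{k\in\Lambda}\tfrac12\log\frac{S_k}{a_{km}^2}-\tfrac12\log\Big(1+\frac1{\alpha^2V}\Big).$$

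The last term is $O(1/P_{\min})$. Maximizing over $m$ completes the proof. ■

By Remark 3, formula (14) covers almost every member of the families described there when $K\ge3$. It has no counterpart of this generality for two users, because both receivers of a fully connected two-user channel are leaders.

### C. The threshold near the cyclic regime

Farsani's cyclic regime [1, (50)] can be written, with indices modulo $K$, as

$$a_{k-1,j}=\omega_ka_{kj}\quad(j\ne k),\qquad0<|\omega_k|\le1. \tag{15}$$

Every receiver $k$ is then a strong leader, with the order $k-1,k-2,\dots,k+1$. Indeed, if $j$ equals or follows $i$ in this order, iterating (15) gives $a_{ij}=\omega_{i+1}\cdots\omega_ka_{kj}$. The case $j=i$ shows that the product of these factors is $1/a_{ki}$.

Put $s_k=\sum_ja_{kj}^2$ and $s_*=\min_ks_k$. With equal, large powers $P$, the sum capacity is $\frac12\log(1+s_*P)$. The last theorem shows that this value is unstable when the $s_k$ differ, and it locates the transition.

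***Theorem 4)*** *Let $K\ge3$, let $A$ satisfy (15), and suppose that $s_1=\max_ks_k>s_*$. Obtain $A^\varepsilon$ from $A$ by multiplying $a_{i1}$ by $1+i\varepsilon$ for $i=2,\dots,K$. Let all powers equal $P$. There are constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$C_{\rm sum}(A^\varepsilon)=\tfrac12\log(1+s_1P)\qquad\text{if }P\ge c_1\varepsilon^{-2}, \tag{16}$$

$$C_{\rm sum}(A^\varepsilon)\le\tfrac12\log(1+s_*P)+c_2\,\varepsilon\sqrt P\qquad\text{if }P\le\tfrac14\varepsilon^{-2}. \tag{17}$$

*Consequently, the least power beyond which the formula in (16) always holds has order exactly $\varepsilon^{-2}$.*

*Proof of Theorem 4)* The perturbation changes no gain in the conditions for receiver 1, which remains a strong leader. We may take $\alpha=1$ and $\beta$ independent of $\varepsilon$.

Fix $i\ne1$ and $j\notin\{1,i\}$. Use independent fair bits, with $W_1=B_1/a_{i1}^\varepsilon$ and $W_j=-B_2/a_{ij}$, and set the other inputs to zero. In the channel $A^\varepsilon$, receiver $l$ sees $x_lB_1-y_lB_2$, where

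$$x_l=a_{l1}^\varepsilon/a_{i1}^\varepsilon,\qquad y_l=a_{lj}/a_{ij}.$$

We have $x_i=y_i=1$. For $l\ne i$, the number $y_l$ is a nonzero constant, while $x_l$ has nonzero value and nonzero derivative at $\varepsilon=0$. So for small $\varepsilon$ and $l\ne i$, the quantities $|x_l|$, $|y_l|$ and $|x_l\pm y_l|$ are all at least a constant multiple of $\varepsilon$.

In particular, $x_1\ne y_1$ and $x_j\ne y_j$. These inequalities exclude both orders of users 1 and $j$ in (2), so $i$ is not a leader. Receivers 1 and $j$ read both bits, while the output of receiver $i$ has entropy $\frac32$. The saving at $i$ is therefore $\frac12$.

Concatenating a number of copies independent of $\varepsilon$ gives the test inputs required in Lemma 5. They have type $(D,\delta)$ with $D$ fixed and $\delta$ proportional to $\varepsilon$. Hence $P_0=O(\varepsilon^{-2})$, and Lemmas 1 and 5 prove (16).

For (17), let $\zeta=\varepsilon\sqrt P\le\frac12$, and let $L_i$ refer to the unperturbed matrix. Write

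$$Y_i=\big(L_i(X)+Z_i'\big)+\big(t_iX_1+Z_i''\big),\qquad|t_i|\le K\beta\varepsilon,$$

where $Z_i'$ and $Z_i''$ are independent Gaussian noises of variances $1-\zeta$ and $\zeta$. Revealing the two summands separately gives

$$I(X_i;Y_i)\le I\big(X_i;L_i(X)+Z_i'\big)+\tfrac n2\log(1+K^2\beta^2\zeta).$$

Sum over $i$, and apply (3) to $A$ with $N=1-\zeta$ and a leader that attains $s_*$. By Fano's inequality,

$$C_{\rm sum}(A^\varepsilon)\le\tfrac12\log\Big(1+\frac{s_*P}{1-\zeta}\Big)+\tfrac K2\log(1+K^2\beta^2\zeta),$$

which implies (17).

Finally, choose $c_3\in(0,\frac14]$ with $c_2\sqrt{c_3}<\frac12\log(s_1/s_*)$. At $P=c_3\varepsilon^{-2}$, for small $\varepsilon$, the bound (17) is strictly below $\frac12\log(1+s_1P)$. The least threshold thus lies between $c_3\varepsilon^{-2}$ and $c_1\varepsilon^{-2}$. ■

***Remark 5)*** The thresholds supplied by the proofs are large, and we have not optimized them. We have not determined the capacity below these thresholds, or the part of the region in which some rate is positive but below $r_0$. When there are several leaders and some have weak links, the two bounds in Theorem 3 can differ by a constant. That case includes the two-user weak interference channel.
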